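# Sparse Grids and the Existence of Maximum Approximated Likelihood Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum approximated likelihood estimation needs a quadrature rule that is at least accurate enough to keep the likelihood contributions positive. For a fixed number $d$ of random coefficients, every sufficiently large sparse grid has this property. We ask how large is sufficient in the mixed logit model with bounded covariates and bounded index variance. The answer is $d^{(2+o(1))d}$ nodes for the linearly growing Gauss–Hermite grid used in econometrics, and $d^{(1+o(1))d}$ nodes for the doubling grid. Both numbers exceed the $e^{O(d)}$ nodes needed by the full product rule. The cause is a long initial phase in which the error grows with the level. This phase occurs for all standard univariate rules, and during it the estimator does not exist, with high probability.

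## 1 Introduction

Consider a binary choice model with $d$ normally distributed random coefficients. Its choice probabilities have the form

$$
f(b,\mathbf a)=\int_{\mathbb R^d}\Lambda(b+\mathbf a\cdot\mathbf v)\,\omega(\mathbf v)\,d\mathbf v,\qquad \Lambda(u)=\frac1{1+e^{-u}},\tag{1.1}
$$

where $\omega$ is the standard normal density. For covariates $\mathbf z$ and coefficients with mean $\boldsymbol\mu$ and covariance $\mathbf L\mathbf L^t$, we have $b=\mathbf z\cdot\boldsymbol\mu$ and $\mathbf a=\mathbf L^t\mathbf z$. A quadrature rule $U$ with $r=r(U)$ nodes replaces (1.1) by

$$
\tilde f_U(b,\mathbf a)=\sum_{j=1}^r w_j\,\Lambda(b+\mathbf a\cdot\mathbf v_j).
$$

The maximum approximated likelihood (MAL) estimator maximizes the resulting log-likelihood. A link function $r=R(n)$ ties the size of the rule to the sample size.

Griebel, Heiss, Oettershagen and Weiser (2019), GHOW hereafter, develop the asymptotic theory of this estimator, and (1.1) is their Example Ib. Their theory allows negative weights and hence covers sparse grids. In return, it requires $R(n)$ to exceed a number $r_0$ beyond which the uniform error stays below a given tolerance (see the proof of their Theorem 7 and their Remark 13). Below $r_0$, approximated probabilities may be negative. For fixed $d$, the number $r_0$ is a constant that drops out of the asymptotics. But sparse grids are chosen because $d$ is large, so it is natural to ask: **how does $r_0$ depend on $d$?**

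To make this precise, fix $s>0$ and let

$$
\mathcal E(U)=\sup_{|b|\le1,\ |\mathbf a|\le s}\big|\tilde f_U(b,\mathbf a)-f(b,\mathbf a)\big|,
$$

where $|\mathbf a|$ is the Euclidean norm. For a sequence of rules and $\eta\in(0,1)$, let $r_0(\eta)$ be the number of nodes of the first rule from which on $\mathcal E\le\eta$. This setting looks benign. The integrands are analytic, the probabilities stay away from $0$ and $1$, and the variance of the index does not grow with $d$. Table 1 gives the answer.

| Rule | $r_0(\eta)$ | Reference |
|---|---|---|
| Monte Carlo (expected error) | $O(d)$ | Section 4.1 |
| Gauss–Hermite product rule | at most $e^{O(d)}$ | Section 4.1 |
| Any sparse grid satisfying (A) below | at least $e^{cd}$ | Corollary 5 |
| Gauss–Hermite sparse grid, doubling | $d^{(1+o(1))d}$ | Theorem 11 |
| Gauss–Hermite sparse grid, linear growth | $d^{(2+o(1))d}$ | Theorem 10 |

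*Table 1: Number of nodes needed before the error stays below a fixed $\eta$.*

Thus, for large $d$, both standard sparse grids need more nodes than the full grid they are meant to replace. Moreover, the trouble is not confined to a few unfavorable covariates. If the variance is spread evenly over the coordinates, then on a long range of levels $k$ most approximated "probabilities" have modulus $\big(\Theta(\min\{k,d/k\})\big)^k$.

Sparse grids go back to Smolyak (1963), and Heiss and Winschel (2008) brought them to likelihood estimation. They mention negative probabilities as a possibility. Bansal et al. (2021) report that they occurred persistently in their own computations. Novak and Ritter (1999) bound the sum of the absolute weights, which for fixed $k$ grows like $d^k$. This does not decide what happens for a given smooth integrand. Indeed, Hinrichs, Novak and Ullrich (2014) show that subexponentially many sparse grid nodes suffice on the cube if all derivatives are bounded by one. Chen (2018) and Zech and Schwab (2020) obtain dimension-free rates for anisotropic grids under summability conditions.

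The closest lower bounds known to us are those of Kazashi, Suzuki and Goda (2025). They show that Gauss–Hermite sparse grids attain only half the optimal rate in Gaussian Sobolev spaces. The curse of dimensionality proved by Hinrichs et al. (2014) holds for all deterministic algorithms, on large classes of finite smoothness. Both results use specially constructed fooling functions. Our bounds concern the logit integrand itself, and they describe errors that grow without bound. We know of no earlier result on the size of $r_0$.

Section 2 determines the size of sparse grid probabilities for arbitrary dimension and level. Section 3 draws the consequences for the estimator. Section 4 finds $r_0$ for specific rules, and Section 5 gives two examples. Four technical lemmas are proved in the Appendix.

## 2 Sparse grid probabilities in arbitrary dimension

We write $U[g]$ for the rule $U$ applied to $g$, and $\|U\|$ for the sum of its absolute weights. The letters $c,C$ denote positive constants that may change from line to line. They may depend on $s$ and on the univariate rules, but never on $d$, $k$ or $n$.

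Let $Q_0,Q_1,\dots$ be univariate rules for the standard normal weight. We assume:

**(A)** (i) $Q_l$ is symmetric about $0$ and exact for polynomials of degree $2l+1$; (ii) $Q_0[g]=g(0)$, and $Q_1$ has positive weights; (iii) for some $K\geq 2$, the nodes and weights of every $Q_l$ satisfy $\sum_j|w_j|(1+v_j^4)\le K$.

This holds with $K=4$ for Gauss–Hermite rules with $m_0=1$ and $m_l\ge l+1$ nodes. It also covers the finitely many nested rules used by Heiss and Winschel (2008). With $\Delta_0=Q_0$ and $\Delta_l=Q_l-Q_{l-1}$, the sparse grid of level $k$ is

$$
U_k=\sum_{l_1+\dots+l_d\le k}\Delta_{l_1}\otimes\dots\otimes\Delta_{l_d}.
$$

We abbreviate $\tilde f_k=\tilde f_{U_k}$. We first recall some standard facts, cf. Novak and Ritter (1999).

**Lemma 1.** *Assume (A). Then (i) $U_k$ is exact for total degree $2k+1$, and $r(U_k)\ge\binom{k+d}{d}\ge2^{\min\{k,d\}}$; (ii) $U_k$ is a signed sum of at most $2^{\min\{k,d\}}\binom{k+d}{d}$ product rules, each with at most $k$ factors different from $Q_0$.*

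*Proof.* For $l\ge1$, $\Delta_l$ annihilates polynomials of degree below $2l$, which gives the exactness. With fewer than $\binom{k+d}{d}$ nodes, some nonzero polynomial of degree at most $k$ would vanish at all of them, and its square would be integrated to zero. For (ii), expand the differences. ∎

The next lemma reduces the problem to characteristic functions. It will be useful to allow complex intercepts.

**Lemma 2.** *Let $H_k(\tau)=U_k[\cos(\tau\,\mathbf a\cdot\mathbf v)]$. For $|\operatorname{Im}b|<\pi$,*

$$
\tilde f_k(b,\mathbf a)=\frac12+\int_0^\infty\frac{\sin\tau b}{\sinh\pi\tau}\,H_k(\tau)\,d\tau .\tag{2.1}
$$

*The same formula holds for $f$, with $e^{-\tau^2|\mathbf a|^2/2}$ in place of $H_k$. In particular, for $0<\zeta\le1$,*

$$
\operatorname{Im}\tilde f_k(\mathrm i\zeta,\mathbf a)=\int_0^\infty w_\zeta H_k\,d\tau,\qquad
\frac\zeta\pi e^{-\pi\tau}\le w_\zeta(\tau):=\frac{\sinh\zeta\tau}{\sinh\pi\tau}\le e^{-(\pi-\zeta)\tau}.\tag{2.2}
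$$

*Proof.* Insert $u=b+\mathbf a\cdot\mathbf v$ into the classical formula $\Lambda(u)=\frac12+\int_0^\infty\frac{\sin\tau u}{\sinh\pi\tau}\,d\tau$ and use the symmetry of $U_k$ and $\omega$. The bounds on $w_\zeta$ are elementary. ∎

Let $\chi_l(t)=Q_l[\cos tv]$, $\chi_{-1}=0$ and $D(x,t)=\sum_{l\ge0}(\chi_l(t)-\chi_{l-1}(t))x^l$. The definition of $U_k$ gives

$$
\sum_{k\ge0}H_k(\tau)x^k=\frac1{1-x}\prod_{j=1}^dD(x,\tau a_j).\tag{2.3}
$$

The size of $\tilde f_k$ turns out to be governed by the single quantity

$$
\rho=\rho_k(\mathbf a)=\frac1k\sum_{j=1}^d\min\{1,k^2a_j^2\}.
$$

If all $|a_j|$ equal $s/\sqrt d$, then $\rho=\min\{s^2k,\,d/k\}$.

**Theorem 3.** *Assume (A) and let $B,\varepsilon>0$. There are constants $c,C,\rho_1>0$, depending only on $K,B,\varepsilon$, such that for all $d,k\ge1$ and all $\mathbf a\in\mathbb R^d$:*

*(i) $|\tilde f_k(b,\mathbf a)|\le(C(1+\rho))^k$ for all $b\in[-B,B]$;*

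*(ii) if $\rho\ge\rho_1$, then $|\tilde f_k(b,\mathbf a)|\ge(c\rho)^k$ for all $b\in[-B,B]$ outside a set of measure at most $\varepsilon$.*

*Proof.* Put

$$
P(\tau)=\sum_j\big(1-\chi_1(\tau a_j)\big),\qquad N(\tau)=\sum_j\min\{1,\tau^2a_j^2\}.
$$

Then $0\le P\le2N$ and $N(\tau)/k\le\rho\,(1+\tau/k)^2$. Lemma 12 in the Appendix shows that

$$
|H_k|\le C^k\big(1+P/k+\sqrt{N/k}\big)^k,\qquad
(-1)^kH_k\ge\Big(\frac P{2k}\Big)^k-C^k\big(1+\sqrt{N/k}\big)^k.\tag{2.4}
$$

The second inequality says that the large values of $H_k$ all have the same sign, so they cannot cancel in (2.2).

*Upper bound.* Since $(1+\tau/k)^{2k}\le4^ke^\tau$, the first inequality in (2.4) gives

$$
|H_k(\tau)|\le(C(1+\rho))^ke^\tau.\tag{2.5}
$$

For $0\le\operatorname{Im}b\le2$ we have $|\sin\tau b|\le\tau|b|e^{2\tau}$. As $3<\pi$, formula (2.1) yields

$$
|\tilde f_k(b,\mathbf a)|\le|b+\mathrm i|\,(C(1+\rho))^k\qquad(0\le\operatorname{Im}b\le2).\tag{2.6}
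$$

This proves (i).

*Lower bound at $b=\mathrm i$.* We use $1-\frac{\sin u}u\ge\frac17\min\{1,u^2\}$. The Cauchy–Schwarz inequality gives $1=Q_1[v^2]^2\le K\,Q_1[\min\{1,v^2\}]$. Hence

$$
\frac1k\int_0^kP\,d\tau=\sum_jQ_1\Big[1-\frac{\sin ka_jv}{ka_jv}\Big]\ge\frac{k\rho}{7K}.
$$

By (2.2) and Jensen's inequality,

$$
\int_0^\infty w_1\Big(\frac P{2k}\Big)^kd\tau\ge\frac{e^{-\pi k}}\pi\Big(\frac\rho{14K}\Big)^k.
$$

On the other hand, $(1+\sqrt{N/k})^k\le(1+\sqrt\rho)^ke^\tau$ and $\int_0^\infty w_1e^\tau d\tau\le1$. The second inequality in (2.4) therefore gives constants $c_1>0$ and $\rho_1\ge1$ such that

$$
|\tilde f_k(\mathrm i,\mathbf a)|\ge2(c_1\rho)^k\qquad\text{whenever }\rho\ge\rho_1.
$$

*Return to real $b$.* The function $g(b)=\tilde f_k(b,\mathbf a)/(b+\mathrm i)$ is analytic on the strip $0\le\operatorname{Im}b\le2$. By (2.6) it is bounded there by $(C_1\rho)^k$, and $|g(\mathrm i)|\ge(c_1\rho)^k$. The harmonic measure of the strip at the point $\mathrm i$ has density $1/(4\cosh(\pi b/2))$ on the real line.

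Let $c<C_1$ and suppose that $|\tilde f_k|<(c\rho)^k$ on a subset of $[-B,B]$ of measure greater than $\varepsilon$. This set has harmonic measure at least $\vartheta=\varepsilon/(4\cosh(\pi B/2))$. The two-constants theorem (Ransford 1995, Section 4.3) then gives $c_1\le c^\vartheta C_1^{1-\vartheta}$. This is false for small $c$. ∎

The next lemma explains the growth. In high dimension, a sparse grid evaluates a truncated Taylor series. The series is the small-variance expansion familiar from mixed models, cf. Solomon and Cox (1992). The limit is also in line with the description of sparse grids as truncated anchored decompositions by Griebel and Holtz (2010).

**Lemma 4.** *Assume (A) and fix $k$ and $b\in\mathbb R$. If $d\to\infty$ with $|\mathbf a|=s$ and $\max_j|a_j|\to0$, then*

$$
\tilde f_k(b,\mathbf a)\to S_k(b):=\sum_{j=0}^k\frac{s^{2j}}{2^jj!}\,\Lambda^{(2j)}(b).
$$

*Proof.* By (A.1) in the Appendix, $\log D(x,t)=-xt^2/2+O(t^4)$, uniformly on a disc around $x=0$. Hence (2.3) gives $H_k(\tau)\to\sum_{j\le k}(-\tau^2s^2/2)^j/j!$. Since $\rho\le ks^2$, the bound (2.5) allows us to pass to the limit in (2.1). Finally, differentiating the integral formula for $\Lambda$ produces $\Lambda^{(2j)}$. ∎

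**Corollary 5.** *Assume (A). There are constants $k_0,c_0,\eta_0>0$ such that, for all large $d$,*

*(i) $\mathcal E(U_k)\ge2^k$ for $k_0\le k\le c_0d$;*

*(ii) $\mathcal E(U_k)\ge\eta_0$ for $0\le k\le c_0d$.*

*In particular, $r_0(\eta)\ge2^{c_0d}$ for every $\eta<1$, and no level with fewer than $2^{c_0d}$ nodes has an error below $\eta_0$.*

*Proof.* Take all $a_j=s/\sqrt d$. Choose $k_0$ large and $c_0\le1$ so small that $\rho\ge\max\{\rho_1,3/c\}$ on the range in (i). Theorem 3 with $B=\varepsilon=1$ then gives (i).

For each of the finitely many $k<k_0$, the function $S_k$ has a pole at $\mathrm i\pi$. The function $f(\cdot,\mathbf a)$ is entire, being a Gaussian convolution, and it does not depend on $d$. So the two differ somewhere on $[-1,1]$, and Lemma 4 gives (ii). The node counts follow from Lemma 1. ∎

**Remark 6.** We always have $\rho_k(\mathbf a)\le\sum_j|a_j|$. The integral depends only on the Euclidean norm of $\mathbf a$, whereas the lower bound in Theorem 3 requires a large $\ell_1$ norm. It thus applies when many coefficients contribute to the variance.

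## 3 Maximum approximated likelihood

We now turn to estimation from an i.i.d. sample $(y_i,z_{0i},\mathbf z_i)$, $i=1,\dots,n$. The scalar covariate $z_0$, for instance a price, has a fixed coefficient $\beta$. With $\boldsymbol\theta=(\beta,\boldsymbol\mu,\mathbf L)\in\Theta$, the model is

$$
\Pr(y=1\mid z_0,\mathbf z)=f(b,\mathbf a),\qquad b=\beta z_0+\mathbf z\cdot\boldsymbol\mu,\quad\mathbf a=\mathbf L^t\mathbf z.
$$

The approximated likelihood contribution is $\tilde f_k(b,\mathbf a)$ if $y=1$, and $1-\tilde f_k(b,\mathbf a)$ if $y=0$. The MAL estimator exists only if some $\boldsymbol\theta$ makes all $n$ contributions positive.

**Theorem 7.** *Assume (A), and assume that for constants $A\ge1\ge\alpha>0$:*

*(i) $|z_0|\le1$ and $|\mathbf z|\le1$, and the density of $z_0$ given $\mathbf z$ is at most $A$;*

*(ii) $\Pr(|\mathbf u\cdot\mathbf z|\ge\alpha/\sqrt d)\ge\alpha$ for every unit vector $\mathbf u$;*

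*(iii) $\Theta$ contains the true parameter, and on $\Theta$ we have $|\boldsymbol\mu|\le A$, while $|\beta|$ and all singular values of $\mathbf L$ lie in $[1/A,A]$.*

*Then there are constants $k_1\ge2$ and $c,C>0$, depending only on $K,A,\alpha$, with the following property. If $k_1\le k\le d/k_1$, then with probability at least*

$$
1-\exp\big(Cd^2k\log d-cn\big),
$$

*at every $\boldsymbol\theta\in\Theta$ at least $cn$ of the approximated contributions are negative.*

By the Paley–Zygmund inequality, condition (ii) holds if $\mathbf z$ is uniform on the sphere or has independent coordinates $\pm1/\sqrt d$.

*Proof.* Fix $\boldsymbol\theta$. Every column of $\mathbf L$ has length at least $1/A$, so each event $|a_j|\ge\alpha/(A\sqrt d)$ has probability at least $\alpha$. Hence, with probability at least $\alpha/2$, at least $\alpha d/2$ of these events occur. In that case

$$
\rho_k(\mathbf a)\ge\frac\alpha2\min\Big\{\frac dk,\frac{\alpha^2k}{A^2}\Big\}\ge\frac{\alpha^3k_1}{2A^2}.
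$$

Given $\mathbf z$, the intercept $b$ lies in $[-2A,2A]$ and has density at most $A^2$. We apply Theorem 3 with $B=2A$ and $\varepsilon=1/(2A^2)$. For large $k_1$, it shows that $|\tilde f_k(b,\mathbf a)|\ge3$ with conditional probability at least $1/2$. Then one of the two outcomes has a contribution of at most $-2$.

Under the true parameter, each outcome has conditional probability at least $\Lambda(-2A)/2$. So an observation has a contribution of at most $-2$ with probability at least $\pi_0=\alpha\Lambda(-2A)/8$. By the Chernoff bound, there are at least $\pi_0n/2$ such observations, except with probability $e^{-\pi_0n/8}$.

It remains to make this uniform in $\boldsymbol\theta$. By Lemma 1(ii) and (A), each partial derivative of $\tilde f_k$ in $b$ or $a_j$ is bounded by $(2K)^k\binom{k+d}{d}\le(4Kd)^k$. Each contribution is therefore Lipschitz in the maximum norm of $\boldsymbol\theta$, with constant $3d^2(4Kd)^k$. The set $\Theta$ lies in a cube of side $2A$ and dimension at most $3d^2$. So it has a net of at most $\exp(Cd^2k\log d)$ points that approximates all contributions to within $1$. A union bound over the net completes the proof. ∎

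**Corollary 8.** *Let the assumptions of Theorem 7 hold with $d=d_n$ and $d^3\log d=o(n)$. Use a sparse grid of level at least $k_1$ with $R(n)\le2^{d/k_1}$ nodes. Then the probability that the MAL estimator exists tends to zero. If $d/\log n\to\infty$, the bound on $R(n)$ holds eventually for every polynomial link function.*

*Proof.* Lemma 1 gives $k\le d/k_1$, so Theorem 7 applies. ∎

**Remark 9.** Truncating $\tilde f_k$ to an interval $[\delta,1-\delta]$ makes the objective function finite. However, by Theorem 3 the truncated value then equals one of the two endpoints for most $b$. So it still does not approximate $f$.

## 4 Specific integration rules

All univariate rules in this section are Gauss–Hermite rules. The $m$-point rule has error $\frac{m!}{(2m)!}g^{(2m)}(\xi)$ for some $\xi$. The sparse grid is a signed sum of at most

$$
M_k=2^d\binom{k+d}{d}\le\big(2e(1+k/d)\big)^d
$$

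product rules, and so $\|U_k\|\le M_k$. We write $F_k=\tilde f_k-f$.

All upper bounds for Gauss–Hermite rules will come from Lemma 13. It states that if $U$ is a signed sum of $M$ product rules and is exact for total degree $2q$, then

$$
|\tilde f_U(b,\mathbf a)-f(b,\mathbf a)|\le CMe^{-c\sqrt q}\qquad(|\mathbf a|\le s,\ |\operatorname{Im}b|\le\tfrac12).\tag{4.1}
$$

For the lower bounds we work at $b=\mathrm i\zeta$ with $\zeta=d^{-2}$. Since $|\Lambda(u)|\le1$ for $|\operatorname{Im}u|\le\pi/2$, we have $|F_k(b,\mathbf a)|\le1+M_k$ for $|b|\le1$ and all $\mathbf a$. For $k\le d^3$ and large $d$, this is at most $d^{4d}$. In the upper half of the unit disc, the arc has harmonic measure $\frac4\pi\arctan\zeta\le2\zeta$ at $\mathrm i\zeta$. Since $(d^{4d})^{2\zeta}\to1$, the two-constants theorem gives, for large $d$,

$$
|F_k(\mathrm i\zeta,\mathbf a)|\le2\max\{1,\mathcal E(U_k)\}\qquad(|\mathbf a|\le s,\ k\le d^3).\tag{4.2}
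$$

Finally, we record a variant of (2.3). Let $g(\mathbf v)=\prod_jg_1(v_j)$, let $\gamma$ be the Gaussian integral of $g_1$, and put $E(x)=\sum_l(Q_l[g_1]-\gamma)x^l$. Then $D(x):=\sum_l\Delta_l[g_1]x^l=\gamma+(1-x)E(x)$, and

$$
\sum_{k\ge0}\big(U_k[g]-\gamma^d\big)x^k=\frac{D(x)^d-\gamma^d}{1-x}=E(x)\sum_{j=0}^{d-1}D(x)^j\gamma^{d-1-j}.\tag{4.3}
$$

### 4.1 Rules with positive weights

The product rule with $m$ nodes per axis satisfies (4.1) with $M=1$ and $q=m-1$. Hence a number $m=m(\eta)$ that does not depend on $d$ suffices, and $r_0(\eta)\le m(\eta)^d$.

For Monte Carlo with $r$ draws, note that $\Lambda$ is $\frac14$-Lipschitz. Symmetrization and contraction (Ledoux and Talagrand 1991, Theorem 4.12) bound the expected value of $\mathcal E$ by $(1+s\sqrt d)/\sqrt r$. Neither rule can produce negative probabilities.

### 4.2 Sparse grids with linear growth

Let $Q_l$ have $l+1$ nodes. This is the Gaussian construction of Heiss and Winschel (2008). Here the growth phase continues far beyond the range of Corollary 5.

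**Theorem 10.** *Let $m_l=l+1$, and take $k_0,c_0$ from Corollary 5. There are $c,C>0$ such that, for all large $d$,*

*(i) $\mathcal E(U_k)\ge(1+k/d)^{d/40}$ for $c_0d\le k\le cd^2\log d$;*

*(ii) $\mathcal E(U_k)\le e^{-c\sqrt k}$ for $k\ge Cd^2\log^2d$.*

*Consequently, the error exceeds $1$ at every level from $k_0$ to $cd^2\log d$. For every $\eta\in(0,1)$,*

$$
r_0(\eta)=d^{(2+o(1))d}.
$$

*Proof.* We have $M_k\le(2k+2)^d$, so (ii) follows from (4.1) with $q=k$.

For (i), we average over a random vector $\mathbf a\sim N(0,\sigma^2\mathbf I/d)$ with $\sigma^2=s^2/(20\log d)$. The average of $\cos(\tau\,\mathbf a\cdot\mathbf v)$ is $e^{-\lambda|\mathbf v|^2/2}$, where $\lambda=\tau^2\sigma^2/d$. Define

$$
W_k(\lambda)=(-1)^k\Big(U_k\big[e^{-\lambda|\mathbf v|^2/2}\big]-(1+\lambda)^{-d/2}\Big).
$$

By Lemma 14, $W_k(\lambda)\ge0$ for all $\lambda>0$, and $W_k(\lambda)\ge(1+k/d)^{d/20}$ for $\lambda\ge Ck/d$. The latter condition has the form $\tau\ge C\sqrt{k\log d}$. So Lemma 2 gives

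$$
\big|\mathbb E\,F_k(\mathrm i\zeta,\mathbf a)\big|=\int_0^\infty w_\zeta(\tau)\,W_k(\tau^2\sigma^2/d)\,d\tau\ge\frac{e^{-C\sqrt{k\log d}}}{\pi^2d^2}\,(1+k/d)^{d/20}.
$$

The exponential Markov inequality gives $\Pr(|\mathbf a|>s)\le2^{d/2}d^{-5d}\le d^{-4d}$. So this event contributes at most $1$ to the left-hand side. By (4.2), the left-hand side is therefore at most $3\max\{1,\mathcal E(U_k)\}$. Claim (i) follows once we check that

$$
C\sqrt{k\log d}+\log(3\pi^2d^2)\le\frac d{40}\log(1+k/d).
$$

For $c_0d\le k\le d^{3/2}$, the left side is $o(d)$ and the right side is at least $\frac d{40}\log(1+c_0)$. For $d^{3/2}\le k\le cd^2\log d$, the left side is at most $(C\sqrt c+o(1))\,d\log d$ and the right side is at least $\frac d{80}\log d$. A small $c$ settles this case.

By (i) and (ii), the level that defines $r_0(\eta)$ is $k=d^{2+o(1)}$. It remains to count its nodes. Summing the sizes of all product grids gives $r(U_k)\le\binom{k+2d}{2d}$.

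Conversely, Hermite polynomials of different degrees share no zero other than $0$. This follows from their irreducibility up to trivial factors (Schur 1931); see also Kazashi et al. (2025, proof of Theorem 3.2). A node without zero coordinates thus belongs to only one product grid. The product rules with $l_1+\dots+l_d=k$ enter $U_k$ with coefficient one, and $Q_l$ has at least $l$ nonzero nodes. Hence

$$
r(U_k)\ge\sum_{l_1+\dots+l_d=k}l_1\cdots l_d=\binom{k+d-1}{2d-1}.
$$

For $k=d^{2+o(1)}$, both bounds are $d^{(2+o(1))d}$. ∎

### 4.3 Sparse grids with doubling

The convergence rates quoted in GHOW are those of rules whose size grows geometrically. Doubling halves the exponent in Theorem 10, but the number of nodes remains superexponential.

**Theorem 11.** *Let $m_l=2^{l+1}-1$ and $\eta\in(0,1)$. The first level from which on $\mathcal E(U_k)\le\eta$ is $(1+o(1))\,d\log_2d$, and*

$$
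r_0(\eta)=d^{(1+o(1))d}.
$$

*Proof.* The marginal of $U_k$ on one axis is $Q_k$, and each product grid has at most $2^{k+d}$ nodes. Hence $2^k\le r(U_k)\le2^kM_k$, and the second claim follows from the first.

*Upper bound.* The difference $\Delta_l$ annihilates polynomials of degree below $2(2^l-1)$. By convexity of $l\mapsto2^l$, the rule $U_k$ is exact for total degree $2q$ with $q=\lfloor d(2^{k/d}-1)\rfloor$. Put $\ell_+=\log_2d+2\log_2\log d$. For $k\ge d\ell_+$ and large $d$,

$$
2\sqrt q\ge\sqrt{d\,2^{k/d}}\ge d\log d\,\Big(1+\frac{k/d-\ell_+}3\Big)\ge\frac k2,
$$

while $\log M_k=o(k)$ uniformly. So (4.1) gives

$$
|F_k(b,\mathbf a)|\le e^{-ck}\qquad(k\ge d\ell_+,\ |\mathbf a|\le s,\ |\operatorname{Im}b|\le\tfrac12).\tag{4.4}
$$

*Lower bound.* Setting one coordinate of $\mathbf a$ to zero reduces $U_k$ to the rule in dimension $d-1$. So we may assume that $d$ is even. We take all $a_j=s/\sqrt d$ and put

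$$
l_0=\lfloor\log_2d-2\log_2\log d\rfloor,\qquad t_0=2^{(l_0+3)/2},\qquad x=-\exp(l_0^{-1/2}).
$$

We apply (4.3) to $g_1(v)=\cos tv$ with $t=\tau s/\sqrt d$, so that $\gamma=e^{-t^2/2}$. By Lemma 15(i), $\sum_l2^l|\chi_l(t)-\gamma|\le C(1+t^2)$. Therefore (4.3) converges absolutely at our $x$, with a bound polynomial in $\tau$, and we may integrate it against $w_\zeta$:

$$
(1-x)\sum_{k\ge0}x^k\operatorname{Im}F_k(\mathrm i\zeta,\mathbf a)=\int_0^\infty w_\zeta(\tau)\big(D(x,t)^d-\gamma^d\big)\,d\tau.\tag{4.5}
$$

Since $d$ is even and $x$ is real, $D(x,t)^d\ge0$. It thus suffices to find one interval of $t$ on which $D$ is large. We claim that, uniformly for $|t-t_0|\le\frac12$,

$$
\sum_{l\ge0}(\chi_l(t)-\gamma)\,x^{l-l_0}\ge e^{-1/8}-o(1).\tag{4.6}
$$

The terms with $l<3l_0/4$ contribute at most $2l_0e^{-\sqrt{l_0}/4}=o(1)$ in modulus. For $l\ge l_0+3$ we have $m_l\ge t^2$, and these terms sum to $o(1)$ by Lemma 15(i).

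For the remaining $O(l_0)$ terms, $|x|^{l-l_0}\le2$. Lemma 15(ii) gives

$$
\chi_l(t)-\gamma=e^{-\delta_l^2/2}+O(2^{-l_0/4}),\qquad\delta_l=\operatorname{dist}\big(t,2\sqrt{m_l}\,\mathbb Z\big).
$$

Write $l=l_0-j$, so that $-2\le j\le l_0/4$ and $t_0=2^{j/2}\cdot2\sqrt{m_l+1}$. There are three cases.

- For $j=0$, we have $\delta_l\le\frac12+o(1)$. This term gives $e^{-1/8}-o(1)$.
- For the other even $j$, the product $e^{-\delta_l^2/2}x^{-j}$ is positive.
- For odd $j\ge1$, the number $2^j$ is not a square, so $\operatorname{dist}(2^{j/2},\mathbb Z)\ge2^{-j/2}/3$. Hence $\delta_l\ge\frac23\sqrt{m_l}\,2^{-j/2}-O(1)\ge c\,2^{l_0/4}$. For $j=-1$ we have $\delta_l\ge ct_0$. All these terms are negligible.

This proves (4.6). Since $1-x\ge2$ and $e^{-1/8}>0.88$, it follows that $|D(x,t)|\ge\frac32|x|^{l_0}$ for $|t-t_0|\le\frac12$ and large $d$. The corresponding values of $\tau$ fill an interval of length $\sqrt d/s$ below $Cd/\log d$. By (2.2), the right-hand side of (4.5) is at least

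$$
\frac{\zeta\sqrt d}{\pi s}\,e^{-Cd/\log d}\Big(\frac32\Big)^d|x|^{dl_0}-1\ge\Big(\frac75\Big)^d|x|^{dl_0}.\tag{4.7}
$$

Now put $\ell_-=l_0-l_0^{2/3}$ and suppose that $\mathcal E(U_k)\le1$ for all $k\ge d\ell_-$. We split the sum on the left of (4.5) into three parts.

- For $k<d\ell_-$, we have $|F_k|\le1+M_k\le e^{Cd\log\log d}$ and $|x|^k\le|x|^{dl_0}\exp(-d\,l_0^{1/6})$.
- For $d\ell_-\le k<d\ell_+$, inequality (4.2) gives $|F_k|\le2$. Moreover $|x|^k\le|x|^{dl_0}e^{o(d)}$, because $\ell_+-l_0=O(\log\log d)$.
- The terms with $k\ge d\ell_+$ have a bounded sum by (4.4), because $|x|\to1$.

The left-hand side of (4.5) is thus at most $e^{o(d)}|x|^{dl_0}$, which contradicts (4.7). So $\mathcal E(U_k)>1$ for some $k\ge d\ell_-$. Both $\ell_-$ and $\ell_+$ are $(1+o(1))\log_2d$, and the theorem follows. ∎

## 5 Examples

**Example 1.** Let $s=2$ and $b=\log3$. The true probability lies between $1/2$ and $3/4$. The derivatives of $\Lambda$ at $b$ are rational, and Lemma 4 gives the following limits for every sparse grid satisfying (A).

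| Level $k$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $S_k(b)$ | 0.750 | 0.563 | 0.797 | 0.496 | 0.618 | 2.467 |

The rule that is exact for total degree $11$ assigns probability $-1.467$ to the outcome $y=0$.

**Example 2.** Take $d=20$ attributes equal to one, independent coefficients with unit variance, and $b=\log3$. The Heiss–Winschel rule with $k=1$ gives

$$
\tfrac34+10\big(\Lambda(b+1)+\Lambda(b-1)-\tfrac32\big)\approx-0.096.
$$

So the effect can already occur at moderate $d$ when the index variance is large.

## 6 Summary and conclusions

For fixed dimension, negative weights only affect a threshold $r_0$ that plays no role in the asymptotics of the MAL estimator. We have determined this threshold for the mixed logit model, up to $o(1)$ in the exponent. It is superexponential in $d$ for both standard Gauss–Hermite sparse grids, and at least exponential for every construction satisfying (A). Below it, raising the level can make the approximation much worse. None of this conflicts with the theorems of GHOW, which keep $d$ fixed. It shows that in high dimension their savings in the link function begin only at very large rules.

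Our results have limits. Theorems 10 and 11 concern the worst case over covariates, as the definition of $r_0$ does. For random covariates, we have proved failure only up to levels of order $d$. We have not optimized the constants, and a factor $\log d$ separates the two levels in Theorem 10. Anisotropic and dimension-adaptive grids are not covered.

## A Appendix: Technical results

We first prove the two inequalities behind Theorem 3.

**Lemma 12.** *Assume (A). Then (2.4) holds for all $d,k\ge1$, $\mathbf a\in\mathbb R^d$ and $\tau\ge0$, with $C$ depending only on $K$.*

*Proof.* Write $\nu=\min\{1,t^2\}$ and $p(t)=1-\chi_1(t)\in[0,2\nu]$. For $l\ge1$ we have $|\chi_l(t)-1+t^2/2|\le Kt^4/24$ and $|\chi_l|\le K$. Hence $|\chi_l-\chi_{l-1}|\le2K\nu^2$ for $l\ge2$. For $|x|\le x_0:=1/(8K)$, this gives

$$
|D-1+xp|\le4K\nu^2|x|^2,\qquad|D-1|\le3\nu|x|\le\tfrac12.
$$

Consequently,

$$
|\log D(x,t)+x\,p(t)|\le(4K+9)\,\nu^2|x|^2.\tag{A.1}
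$$

Put $b_m=(-1)^mH_m(\tau)$. By (2.3),

$$
\sum_mb_mx^m=e^{Px+h(x)},\qquad h(x)=-\log(1+x)+\sum_j\big(\log D(-x,\tau a_j)-x\,p(\tau a_j)\big).
$$

Let $h_1,h_2,\dots$ be the Taylor coefficients of $h$. They are real. By (A.1) and Cauchy's estimate, $|h_1|=1$ and $|h_j|\le1/j+(4K+9)Nx_0^{2-j}$ for $j\ge2$. Thus

$$
\sum_{j\ge1}j|h_j|\,y^{j-1}\le C_0(1+Ny)\qquad(0\le y\le x_0/2).\tag{A.2}
$$

For the first inequality in (2.4), take $y=\frac{x_0}2\big(1+P/k+\sqrt{N/k}\big)^{-1}$. Then $Py\le k$ and $Ny^2\le k$. So $|Px+h(x)|\le(1+2C_0)k$ on the circle $|x|=y$, and Cauchy's estimate gives $|b_k|\le y^{-k}e^{(1+2C_0)k}$, as required.

For the second inequality, suppose first that $P/k\ge C_1(1+\sqrt{N/k})$, where $C_1$ is a large constant. Take $y=2k/P$. Then $y\le x_0/2$, and

$$
C_0(1+Ny)\le C_0P\big(C_1^{-1}+2C_1^{-2}\big)\le P/2.
$$

We show by induction that $b_m\ge b_{m-1}/y>0$ for $1\le m\le k$, starting from $b_0=1$. The induction hypothesis gives $0<b_{m-j}\le y^{j-1}b_{m-1}$ for $1\le j\le m$. Differentiating the generating function and using (A.2), we obtain

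$$
mb_m=Pb_{m-1}+\sum_{j=1}^mjh_jb_{m-j}\ge\frac P2\,b_{m-1}.
$$

Since $m\le k$, this completes the induction, and $b_k\ge(P/2k)^k$.

In the opposite case, $P/k<C_1(1+\sqrt{N/k})$. By the first inequality, both $|b_k|$ and $(P/2k)^k$ are then at most $C^k(1+\sqrt{N/k})^k$. ∎

The upper bound (4.1) follows from a standard polynomial approximation argument.

**Lemma 13.** *Let $U$ be a signed sum of $M$ Gauss–Hermite product rules that is exact for total degree $2q$, where $q\ge1$. Then (4.1) holds.*

*Proof.* Let $T=4s\sqrt q$. The function $u\mapsto\Lambda(b+Tu)$ is analytic and bounded by $1$ in the Bernstein ellipse with parameter $1+1/T$, whose minor semi-axis is at most $1/T$. By Trefethen (2013, Theorem 8.2), some polynomial $\psi$ of degree $2q$ approximates it on $[-1,1]$ with error at most

$$
\epsilon=2T(1+1/T)^{-2q}\le Ce^{-c\sqrt q}.
$$

For real $u$ with $|u|\ge1$, Bernstein's growth bound gives $|\psi(u)|\le(1+\epsilon)(2u)^{2q}$. Hence, on the whole real line,

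$$
|\Lambda(b+Tu)-\psi(u)|\le\epsilon+(2+\epsilon)(2u)^{2q}.
$$

Now put $u=\mathbf a\cdot\mathbf v/T$. The odd moments of a Gauss–Hermite rule vanish. By the error formula, its even moments are at most the Gaussian ones. So under each product rule, and under $\omega$, the mean of $(2u)^{2q}$ is at most $(4q)^{-q}(2q-1)!!\le2^{-q}$. Since $U$ integrates $\psi(u)$ exactly, its error is at most $(M+1)\big(\epsilon+(2+\epsilon)2^{-q}\big)$. ∎

For linear growth, the univariate errors on a Gaussian function alternate in sign. This is a classical consequence of Markov's interpolation argument. We use it to show that no cancellation occurs in the sparse grid.

**Lemma 14.** *Let $m_l=l+1$, and define $W_k$ as in the proof of Theorem 10. Then (i) $W_k(\lambda)\ge0$ for all $\lambda>0$; (ii) for each $c_0>0$ there is a $C$ such that $W_k(\lambda)\ge(1+k/d)^{d/20}$ whenever $d\ge20$, $k\ge c_0d$ and $\lambda\ge Ck/d$.*

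*Proof.* Let $g_1(v)=e^{-\lambda v^2/2}$, $\gamma=(1+\lambda)^{-1/2}$ and $e_l=(-1)^l(Q_l[g_1]-\gamma)$. Interpolate $u\mapsto e^{-\lambda u/2}$ by a polynomial $\psi$ of degree $l$ at the $l+1$ squared nodes of $Q_l$, counted with multiplicity. Each positive interpolation point is double. So the remainder has the sign $(-1)^{l+1}$ on $[0,\infty)$. Since $Q_l$ integrates $\psi(v^2)$ exactly, we get $e_l\ge0$.

Replace $x$ by $-x$ in (4.3). Then $E(-x)=\sum_le_lx^l$ and $D(-x)=\gamma+V(x)$, where $V(x)=(1+x)E(-x)$. All these series have nonnegative coefficients. Writing $[x^k]$ for the coefficient of $x^k$, we obtain

$$
W_k(\lambda)\ge[x^k]\,E(-x)\,V(x)^{d-1}\ge0.\tag{A.3}
$$

This proves (i).

For (ii), put $d'=\lfloor(d-1)/4\rfloor\ge d/5$ and $m=\lceil k/d'\rceil$, and define $\kappa$ by $1-\kappa=(1+c_0)^{-1/20}$. For large $C$, the condition $\lambda\ge Ck/d$ implies $\gamma\le\kappa(m+1)^{-1/2}$.

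For even $l$, the rule $Q_l$ has the weight $l!!/(l+1)!!\ge(l+1)^{-1/2}$ at the origin. Thus $e_l\ge(1-\kappa)(l+1)^{-1/2}$ for even $l\le m$. It follows that for all $l\le m$,

$$
[x^l]V\ge\frac{1-\kappa}{\sqrt{l+1}},\qquad[x^l]V^2\ge(1-\kappa)^2,\qquad[x^l]V^4\ge(1-\kappa)^4(l+1).
$$

Write $k=l_1+\dots+l_{d'}$ with each $l_j\in\{\lfloor k/d'\rfloor,m\}$. In (A.3), take the coefficient of $x^{l_j}$ from the $j$th of $d'$ factors $V^4$, and the constant term $e_0\ge1-\kappa$ from each remaining factor. The piecewise linear interpolant of $\log(1+u)$ at the integers is at least $\frac12\log(1+u)$. Hence

$$
W_k(\lambda)\ge(1-\kappa)^d\prod_{j=1}^{d'}(l_j+1)\ge(1-\kappa)^d(1+k/d)^{d/10}\ge(1+k/d)^{d/20}.\qquad∎
$$

Finally, the central Gauss–Hermite nodes are almost equidistant. So the characteristic function of the rule is almost periodic.

**Lemma 15.** *Let $\chi$ be the characteristic function of the $m$-point Gauss–Hermite rule. Then*

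*(i) $|\chi(t)-e^{-t^2/2}|\le(e/4)^m$ for $t^2\le m$;*

*(ii) for odd $m\ge3$ and all real $t$, with $\delta=\operatorname{dist}(t,2\sqrt m\,\mathbb Z)$,*

$$
\big|\chi(t)-e^{-\delta^2/2}\big|\le6|t|/m+(e/4)^m.
$$

*Proof.* The error formula bounds the difference in (i) by

$$
\frac{m!\,m^m}{(2m)!}=\prod_{j=1}^m\frac1{1+j/m}\le(e/4)^m.
$$

For (ii), the nodes are the zeros of a solution of $u''+(m+\frac12-\frac{v^2}4)u=0$ with $u(0)=0$. They lie in $[-2\sqrt m,2\sqrt m]$. By Sturm's comparison theorem, the $j$th positive node satisfies

$$
v_j\sqrt{m+\tfrac12-v_j^2/4}\le\pi j\le v_j\sqrt{m+\tfrac12}.
$$

Hence $|\sqrt m\,v_j-\pi j|\le(v_j+v_j^3)/\sqrt m$.

Write $t=2q\sqrt m+t'$ with $q\in\mathbb Z$ and $|t'|=\delta\le\sqrt m$. Then $|q|\le|t|/\sqrt m$. Summing over all nodes, we get

$$
|\chi(t)-\chi(t')|\le\sum_jw_j\big|e^{2\mathrm iq\sqrt m\,v_j}-1\big|\le\frac{2|q|}{\sqrt m}\sum_jw_j\big(|v_j|+|v_j|^3\big)\le\frac{6|t|}m.
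$$

The last step uses that the second and fourth moments of the rule are $1$ and $3$. Applying (i) to $t'$ completes the proof. ∎
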